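# Every Effective Convex Trade-off Is, up to Scale, a Slice of the Capacity Region of a Deterministic Relay Network with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $K$ users that exchange private messages through one relay in the linear deterministic model. The relay may also send and receive messages of its own. Zewail, Mohasseb, Nafie and El Gamal conjectured that finitely many genie-aided inequalities give the capacity region for every $K$. We show that the region is instead universal. For every $d$ there is a number $K_d$ such that the following holds for all $K\ge K_d$ and all positive gains. Take any sufficiently small convex, downward closed body in $\mathbb R_{\ge0}^d$ whose defining inequalities can be listed by an algorithm. It is exactly the set of rates available to $d$ of the messages when the other rates are fixed at suitable rational values. Hence, for every sufficiently large fixed $K$, the region is not a polytope, is not semialgebraic, and has an undecidable membership problem for rational rates. With equal gains, no relay message is needed. The same results hold for the degrees-of-freedom region of the single-antenna Gaussian Y-channel. The converse allows arbitrary adaptive codes. The numbers $K_d$ are large, and we do not optimize them.

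## I. Introduction

A relay serving users who cannot hear each other is among the simplest models of wireless cooperation. The relay forwards sums of signals and each user cancels what it has sent, so one signal level can serve several messages.

The deterministic model of Avestimehr, Diggavi and Tse [1] isolates this effect by removing the noise. The usual plan is to describe the deterministic capacity region by finitely many inequalities and then carry the description over to the Gaussian network. This paper shows that, with many users, no such description exists.

### A. Related Work

The deterministic capacity region is known for the multi-pair bidirectional relay network [2] and for the three-user Y-channel [3]. Zewail et al. [4] stated a region for four users with relay messages. They conjectured that, for any number of users, the single-sided genie bound is met by serving the relay messages first and then combining pairwise exchanges with detours. The corresponding polytope is stated in [5, Theorem 1] as the degrees-of-freedom (DoF) region of the $K$-user Gaussian Y-channel.

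General networks are known to be hard. Chan and Grant [6] encoded entropy constraints in wired networks, which by a theorem of Matúš [7] gives non-polyhedral regions. Li [8] proved that solvability of network coding is undecidable. Yashfe [9], building on work with Kühne, proved that recognizing limits of entropy functions is undecidable when the number of variables is part of the input. The preprint [10] treats unconditional information inequalities and a threshold problem for index coding.

The closest result is due to Wydaeghe [11]. He showed that the capacities of acyclic Gaussian relay networks with rational gains are exactly the nonnegative lower semicomputable reals. His networks have many relays and carefully chosen gains at finite power. Outside information theory, computable convex sets were realized through marginals of shift-invariant measures in [12].

### B. Considered Scenarios and Contributions

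We keep the one-relay topology of [4], allow any positive gains, and choose only the traffic. We show that a fixed number of users realizes, up to scale, every effective convex trade-off of a given dimension. Examples include a quarter disc and an interval of noncomputable length. To our knowledge, no capacity region was previously known to have this property.

For large $K$, this disproves the conjecture of [4] and the single-antenna case of [5, Theorem 1]. It also shows that neither can be repaired by adding finitely many inequalities.

The proof does not use the undecidability results above, but it borrows several ideas:

- We encode entropy constraints in traffic in the spirit of [6], using the key-and-mask gadget of Dougherty and Zeger [13].
- We extract common information with the Ahlswede–Körner lemma [14], as in [9]. We apply it to a tensor product with a three-point line, whose link to common information appears in [15].
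- We represent operators by von Neumann's frames [16].
- Reading computations from dimensions has a precedent in [17], and repeated halving of dimensions is used in [11].

### C. Outline

Section II gives the model and Section III the main result. Section IV builds traffic and codes from a system of dependencies, and Section V constructs the system we need. Section VI proves the matching upper bound. Section VII gives examples, Section VIII discusses limitations, and Section IX concludes.

## II. System Model

The users are $1,\dots,K$ and the relay is node $0$. Each node $i$ has an independent uniform message of rate $R_{ij}$ for each node $j\ne i$.

Fix a finite field $\mathbb F$ and positive integer gains $n_{i0},n_{0i}$. In each channel use, user $i$ adds a vector in $\mathbb F^{n_{i0}}$ to the lowest $n_{i0}$ levels at the relay. It hears the top $n_{0i}$ entries of the vector sent by the relay. Each transmission may depend on the sender's messages and on everything it has heard earlier.

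The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error, in field symbols per use. If all gains equal $n$, it is $n$ times the unit-gain region, since the levels can be used in parallel or in succession.

In the Gaussian Y-channel, the relay receives $\sum_i h_{i0}X_i+Z_0$ and user $i$ receives $h_{0i}X_0+Z_i$. The gains are fixed nonzero complex numbers, the noises are independent standard complex Gaussians, and each node has average power $\rho$. The DoF region $\mathcal D$ is the set of limits of $R(\rho)/\log\rho$ as $\rho\to\infty$, with $R(\rho)$ achievable at power $\rho$. It is closed.

## III. Main Result

An **effective corner** is a bounded set
$$Q=\{x\in\mathbb R^d_{\ge0}:\ a\cdot x\le1\ \text{ for all } a\in\mathcal A\},$$
where $\mathcal A$ is a bounded, computably enumerable set of nonnegative rational vectors. Every compact, convex, downward closed subset of $\mathbb R^d_{\ge0}$ with nonempty interior and computable support function is an effective corner. To see this, take the rational $a\ge0$ with $\max_{x\in Q}a\cdot x<1$.

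A **rational slice** of a region is the set of rates available to $d$ chosen messages when all other rates are fixed at rational values.

**Theorem 1.** *For every $d\ge1$ there are an integer $K_d$ and a rational $\eta_d>0$ such that the following holds for every $K\ge K_d$ and every effective corner $Q\subseteq[0,\eta_d]^d$.*

*(a) For every finite field and all positive gains, $Q$ is a rational slice of $\mathcal C$. At most one relay message has nonzero rate, and none is needed if all gains are equal.*

*(b) $Q$ is a rational slice of $\mathcal D$, with no relay messages.*

**Corollary 1.** *Fix $K\ge\max(K_1,K_2)$, a field, and gains. Then neither $\mathcal C$ nor $\mathcal D$ is semialgebraic, and for neither region is membership of rational tuples decidable. For the same $K$, no algorithm decides whether a given integer tuple is achievable with a given common gain $n$.*

## IV. Achievability

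We first serve the relay message. We then turn a list of functional dependencies into traffic among the users.

### A. Serving the Relay Message

Let $n^*=\max_i n_{i0}$. A user with this gain sends a message of rate $n^*-1$ to the relay on its upper levels. All other relay messages have rate zero. We keep the lowest uplink level and the top downlink level, which all users share. They form a network with unit gains.

Consider messages of integer lengths, and a subspace $\mathcal K$ of codimension $n$ in the space of message tuples. Call $\mathcal K$ a **linear code** if, on $\mathcal K$, each user's incoming messages are a linear function of its outgoing messages.

Such a code delivers all messages in $n$ uses of the unit network. Take $n$ linear forms with common kernel $\mathcal K$. Each user sends its own part of each form, and the relay forwards the sums. Two tuples that look the same to a user differ by an element of $\mathcal K$ whose outgoing part at that user is zero. They therefore agree on its incoming messages.

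### B. Dependency Systems

A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. We use entropy notation for it, and say that $J$ *determines* $J'$ if $h(J'\mid J)=0$.

A **dependency system** consists of a finite set $\mathcal U$, a total $N$, bounds $r_u\in[0,N]$, a finite list of dependencies $u\le J$ with $J\subseteq\mathcal U$, and marked elements $g_1,\dots,g_d$. A polymatroid $h$ *solves it at* $x\in\mathbb R^d_{\ge0}$ if
$$h(\mathcal U)=N,\qquad h(u)\le r_u,\qquad h(u\mid J)=0,\qquad h(g_i)+x_i\le r_{g_i}\tag{1}$$
for all elements, dependencies and marks.

The system is **linearly solvable at $x$** if there are sequences $L_M\to\infty$ and $\varepsilon_M\to0$ with the following property. For every $M$ and every finite field, there are subspaces $U_u$ such that $h(J)=\dim(\sum_{u\in J}U_u)/L_M$ satisfies (1) to within $\varepsilon_M$.

### C. The Traffic

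Add to $\mathcal U$ a pad $\pi$ with $r_\pi=N$ and an element $t$ with $r_t=2N$. List the enlarged set as $u_1,\dots,u_m$. Assign *tests* to its elements as follows:

- each dependency $u\le J$ gives $u$ the test $J\cup\{\pi\}$;
- $t$ has the test $\mathcal U\cup\{\pi\}$;
- $g_i$ also has the test $\{f_i,\pi\}$, where $f_i$ is defined below.

We now build a directed graph. In the table, $u=u_j$ has tests $J_1,\dots,J_\tau$, the index $l$ runs from $1$ to $\tau$, and $s_m=s_0$.

| Vertex | Rate | Parents |
|---|---|---|
| $u^{(0)}=u$ | $r_u$ | $s_{j-1}$ |
| $\bar u$ | $2N-r_u$ | $s_{j-1}$ |
| key $k_{u,l}$ | $r_u$ | $b_{u,l}$ and $J_l$ |
| mask $b_{u,l}$ | $r_u$ | $k_{u,l},\ u^{(l-1)}$ |
| $u^{(l)}$ | $r_u$ | $k_{u,l},\ b_{u,l}$ |
| $s_j$ | $2N$ | $u^{(\tau)},\ \bar u$ |
| $f_i$ | $r_{g_i}$ | $s_0,\ \xi_i$ |
| $\xi_i$ | $x_i$ | $f_i$ |

The *sources* are $s_0$, the keys and the $\xi_i$. Let $\kappa$ be their total rate. Ignoring the parents of the sources makes the graph acyclic.

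Each vertex $v$ gets two users, a *holder* and a *seeker*. The holder of $v$ sends a message $W_v$ to the seeker of $v$, at the rate of $v$. For each parent $u$ of $v$, the seeker of $v$ sends a message $W_{vu}$ of rate $2N$ to the holder of $u$. All other messages between users have rate zero.

Call this tuple $R(x)$, and let $n$ be its total rate minus $\kappa$. Only the rates of the $d$ messages $W_{\xi_i}$ depend on $x$, and $n$ does not.

**Lemma 1.** *If the system is linearly solvable at $x$, then $R(x)/n$, together with the relay message of Section IV-A, lies in $\mathcal C$. Also $R(x)/n\in\mathcal D$.*

*Proof.* Suppose first that $N,r,x$ are integers and that subspaces $U_u$ of linear forms on $\mathbb F^N$ solve (1) exactly. Let the sources range freely, and write $s_0=(y,\pi)\in\mathbb F^N\times\mathbb F^N$. Give the other vertices the following values.

- Every $s_j$, and $t$, equals $s_0$.
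- Each $u\in\mathcal U$ lists a basis of $U_u$ evaluated at $y$, followed by $r_u-\dim U_u$ coordinates of $\pi$.
- Each $\bar u$ completes $u$ to a coordinate system for $s_0$.
- We set $u^{(l)}=u$ and $b_{u,l}=k_{u,l}+u$.
- Each $f_i$ lists a basis of $U_{g_i}$ evaluated at $y$, then $\xi_i$, then zeros.

Every vertex is now a linear function of its parents. Put $W_v=v$, and let $W_{vu}$ be $u$ padded with zeros. These tuples form a linear code of dimension $\kappa$, hence of codimension $n$.

In general, for each dependency $u\le J$ choose a complement of $U_u\cap\sum_{w\in J}U_w$ in $U_u$. Factor out the sum of these complements, which has dimension $o(L_M)$. All dependencies then hold exactly. The resulting subspaces solve (1) for some integer parameters $L_M(N,r,x)+o(L_M)$. Both $R(x)$ and $n$ are linear in the parameters, so the rates of the resulting codes tend to $R(x)/n$, uniformly in the field.

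For the Gaussian channel, fix $M$ and choose a prime $p$ of order $\sqrt\rho/\log\rho$. Each user inverts its gain and sends integers in $\{0,\dots,p-1\}$ on the real and imaginary axes, with a common spacing of order $\log\rho$. The relay rounds, reduces modulo $p$, and forwards in the same way.

One channel use thus simulates two uses of the unit network over $\mathbb F_p$, with error probability $o(1)$, and $2\log p\sim\log\rho$. Outer channel codes on the individual messages remove the errors at a cost of $o(\log\rho)$. Finally let $M\to\infty$. ∎

## V. The Reduced Problem

### A. Main Result

A polymatroid is **almost entropic** if it is a limit of entropy functions of finite random variables. These polymatroids form a closed convex cone [18]. A conditional entropy function is an average of entropy functions, so the cone is also closed under conditioning.

**Theorem 2.** *For every effective corner $Q\subseteq[0,1]^d$ there is a dependency system $\Sigma_Q$, with integer total and bounds, such that:*

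*(a) $\Sigma_Q$ is linearly solvable at every $x\in Q$;*

*(b) if $\Sigma_Q$ has an almost entropic solution at $x$, then $x\in Q$.*

The next lemma makes the number of users independent of $Q$.

**Lemma 2.** *For each $d$ there is an effective corner $Q^*\subseteq[0,1]^{d+2}$ such that every effective corner in $[0,1]^d$ equals $\{x:(x,y)\in Q^*\}$ for some rational $y$.*

*Proof.* See Appendix A.

### B. The Construction

We describe a space made of cells indexed by $v\in\mathbb N^c$, where cell $v$ has normalized dimension $2^{-|v|}$ and $|v|=\sum_jv_j$. Counter machines select cells whose dimensions add up to the coefficients of the inequalities of $Q$. Finitely many conditions then enforce all these inequalities at once.

*1) The machines.* Replace $\mathcal A$ by the set of nonnegative dyadic vectors lying below its members. This does not change $Q$. List the new set as a computable sequence $a^{(0)},a^{(1)},\dots$ in which every member occurs in arbitrarily long runs. Let $A$ be a positive power of two larger than all coordinates.

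Use counters $1$ and $2$, then $d$ groups of $A$ counters, and then some work counters, $c$ in all. Write $v=(v_1,v_2,v')$ and $\ell=v_1+v_2$, and let $e_j$ be the unit vector of counter $j$.

Let $\Lambda_0=\{v:v'=0\}$. For $1\le i\le d$, let $\Lambda_i$ consist of the $v$ with $v'=me_j$, where $j$ is in group $i$, $m\ge1$, and the $m$-th digit of the terminating binary expansion of $a_i^{(\ell)}/A$ is $1$. These sets are disjoint and decidable. For fixed $v_1,v_2$ and $i\ge1$,
$$\sum_{v':\,v\in\Lambda_i}2^{-|v'|}=a_i^{(\ell)}.\tag{2}$$

A nondeterministic counter machine has finitely many transitions $q\to q'$. Each one increments a counter, decrements a positive counter, or requires a counter to be zero.

With enough work counters, there are machines $0,\dots,d$ with disjoint state sets such that machine $i$ can reach $(\mathrm{out}_i,v)$ from $(\mathrm{start}_i,0)$ exactly when $v\in\Lambda_i$. The machine guesses the non-work coordinates, decides membership on a copy of them [19], and clears the work counters.

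*2) The operator conditions.* Consider a space $V$ of normalized dimension $\mu(V)=2^c$, with operators $T_j,P_j,F_j^\epsilon,E^\epsilon,\Theta,\Psi$ for $1\le j\le c$ and $\epsilon\in\{0,1\}$. For $l\ne j$, require
$$\begin{gathered}
T_jT_l=T_lT_j,\qquad E^\epsilon T_j=T_jE^\epsilon,\qquad F_j^\epsilon T_j=E^\epsilon,\\
P_jT_l=T_lP_j,\qquad P_jT_jV=0,\\
\Theta T_2=T_1,\qquad \Theta P_2V=0,\qquad \Psi\Theta=\Theta\Psi.
\end{gathered}\tag{3}$$

Put $x_0=1$. For $0\le i\le d$, require subspaces $D_i,C_i$ such that, for all $j$,
$$V\le D_i+C_i,\qquad \mu(C_i)+x_i\le2^c,\qquad D_i=P_jD_i,\qquad D_i\le E^0D_i+E^1D_i.\tag{4}$$

Require a subspace $S_q$ for each state $q$, with $D_i\le S_{\mathrm{start}_i}$. For a transition $q\to q'$ that increments, decrements or zero-tests counter $j$, require respectively
$$T_jS_q\le S_{q'},\qquad F_j^0S_q+F_j^1S_q\le S_{q'},\qquad P_jS_q\le S_{q'}.\tag{5}$$

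Finally, with $S=S_{\mathrm{out}_0}$, require
$$\mu(S)\le4,\qquad S_{\mathrm{out}_i}\le\Psi S\quad(1\le i\le d).\tag{6}$$

*3) From operators to dependencies.* Give names to all intermediate products and images. Each condition is then a product $G'G=G''$, an image $Y=GX$, an inclusion of a subspace in a possibly empty sum of subspaces, or a dimension bound. Add an operator symbol $\mathrm{id}$, with $\mathrm{id}\,G=G\,\mathrm{id}=G$ and $X=\mathrm{id}\,X$ for all symbols.

Define a system $\Sigma^\circ$ with total $N^\circ=3\cdot2^c$. Its elements are $X[1],X[2]$ for each subspace symbol $X$ (including $V$), a further element $V[3]$, and $G[12],G[23],G[13]$ for each operator symbol $G$. Every bound is $2^c$, except that $C_0[1]$ has bound $2^c-1$ and $S[1]$ has bound $4$. The marks are $C_1[1],\dots,C_d[1]$. The dependencies are:

- $X[i]\le\{V[i]\}$ for each subspace symbol;
- $G[ij]\le\{V[i],V[j]\}$ and $V[i]\le\{G[ij],V[j]\}$ for each operator symbol;
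- $V[j]\le\{\mathrm{id}[ij],V[i]\}$;
- $G''[13]\le\{G[12],G'[23]\}$ for each product $G'G=G''$;
- $X[1]\le\{Y[2],G[12]\}$ and $Y[2]\le\{X[1],G[12]\}$ for each image $Y=GX$;
- each inclusion, imposed on the elements $X[1]$.

*4) Tripling.* Add an element $\top$ with bound $N^\circ$. Add dependencies saying that it determines every other element and is determined by all of them together.

The system $\Sigma_Q$ has three copies $u^1,u^2,u^3$ of each element $u$. Each copy of the system keeps its bounds and dependencies. In addition,
$$u^i\le\{u^j,u^k\}\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.\tag{7}$$
The total is $2N^\circ$, and the marks are those of the first copy.

### C. The Achievability of the Reduced Problem

We prove Theorem 2(a). Let $x\in Q$. Over any field, let $V$ have the basis
$$\{(v,w,t):\ v\in\mathbb N^c,\ w\text{ a binary word},\ |v|+|w|\le M,\ 1\le t\le M\}.$$
Define the operators on this basis, reading a result outside the basis as zero:

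- $T_j$ replaces $v$ by $v+e_j$;
- $E^\epsilon$ appends $\epsilon$ to $w$;
- $F_j^\epsilon$ replaces $(v,w)$ by $(v-e_j,w\epsilon)$;
- $\Theta$ replaces $v$ by $v+e_1-e_2$;
- $P_j$ keeps the basis vectors with $v_j=0$ and kills the others.

All conditions in (3) that do not involve $\Psi$ hold exactly.

Put $L_M=M2^{M+1}$. For $|v|\le M$, cell $v$ has $M(2^{M-|v|+1}-1)$ basis vectors. After division by $L_M$, this is at most $2^{-|v|}$ and tends to $2^{-|v|}$. By dominated convergence, $\dim V/L_M\to2^c$.

Let $D_i$ be spanned by the vectors $(0,w,t)$ with $t\le x_iM$, and $C_i$ by the remaining basis vectors. Then (4) holds up to $o(L_M)$ dimensions. In particular, its last inclusion misses only the vectors with empty $w$.

For a state $q$ of machine $i$, let $S_q$ be spanned by the $(v,w,t)$ with $(q,v)$ reachable and $t\le x_iM$. Then $D_i\le S_{\mathrm{start}_i}$, (5) holds exactly, and $\dim S\le4L_M$.

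It remains to choose $\Psi$. For fixed $(v_1,v_2)$, the remaining coordinates $(v',w,t)$ range over a set $\Omega_\ell$ that depends only on $\ell=v_1+v_2$. So does the subset $\Omega_{\ell,i}$ belonging to $S_{\mathrm{out}_i}$. By (2),
$$\frac{|\Omega_{\ell,0}|}{L_M}\to2^{-\ell},\qquad \sum_{i\ge1}\frac{|\Omega_{\ell,i}|}{L_M}\to2^{-\ell}\,a^{(\ell)}\cdot x\le2^{-\ell}.$$
Let $\Psi$ fix $(v_1,v_2)$ and act on $\Omega_\ell$ by a permutation that sends $\Omega_{\ell,0}$ onto as much of $\bigcup_{i\ge1}\Omega_{\ell,i}$ as possible. It commutes with $\Theta$, because $\Theta$ changes only $(v_1,v_2)$ and preserves $\ell$. By dominated convergence, the inclusions in (6) miss only $o(L_M)$ dimensions.

For $\Sigma^\circ$, work in $V^3$. Let $X[i]$ be $X$ in slot $i$. Let $G[ij]$ consist of the vectors with $y$ in slot $i$, $-Gy$ in slot $j$, and zero elsewhere. The dependency for a product follows from
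$$(y,-Gy,0)+(0,Gy,-G'Gy)=(y,0,-G'Gy),$$
and the others are immediate. For $\Sigma_Q$, replace each subspace $U$ by $U\oplus0$, $0\oplus U$ and $\{(y,y):y\in U\}$. The error bounds do not depend on the field. ∎

## VI. The Upper Bound

We show that an arbitrary code has enough linear structure to repeat the dimension count above.

### A. From Codes to Polymatroids

**Lemma 3.** *Suppose that $R(x)/n$, together with the relay message of Section IV-A, lies in $\mathcal C$, or that $R(x)/n\in\mathcal D$. Idle extra users are allowed. Then the dependency system has an almost entropic solution at $x$.*

*Proof.* Take codes of length $B$ whose rates approach the given tuple and whose errors tend to zero. Let $W$ collect the messages $W_v$ and $W_{vu}$. Let $Y$ consist of the relay's received sequence, all remaining messages and, in the Gaussian case, the users' noises. Every user's received sequence is a function of $Y$, even for adaptive codes.

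In the deterministic case, the relay receives $Bn^*$ symbols and decodes a message of rate $n^*-1$. Fano's inequality gives $I(W;Y)\le B(1+o(1))$. In the Gaussian case, the chain rule and the power constraint give
$$I(W;Y)\le B\log\Big(1+\rho\big(\textstyle\sum_i|h_{i0}|\big)^2\Big).$$

Normalize $H(\,\cdot\mid Y)$ by $B/n$, or by $B\log\rho/n$, and pass to a subsequential limit $h$. It is almost entropic, each message has $h$-value at most its rate in $R(x)$, and $h(W)\ge\kappa$.

By Fano's inequality, each user's outgoing messages determine its incoming ones. So $W_u$ determines $W_{vu}$. Writing $v$ for $W_v$, it follows that each vertex is determined by its parents. Hence the sources determine everything. Since $h(W)\ge\kappa$, the sources are independent, with $h$-values equal to their rates.

Order the keys along the ring $s_0,s_1,\dots,s_m$. A pair $\{u^{(l)},\bar u\}$ is determined by $s_0$ and the earlier keys. Together with the later keys, it determines $s_m=s_0$. The later keys are independent of $s_0$ and the earlier keys jointly, so the pair alone determines $s_0$. Its total rate is $2N=h(s_0)$. Thus $s_0$ determines the pair, and $h(u^{(l)})=r_u$.

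Let $\sigma=\{s_0,\xi_1,\dots,\xi_d\}$. It determines every $u^{(l)}$ and every $f_i$. We use the following rule. If $\sigma$ determines $\alpha$ and $\beta$, and $z$ is independent of $\sigma$, then $h(\alpha\mid\beta,z)=h(\alpha\mid\beta)$.

Fix a test $J_l$ of $u$, with key $k$ and mask $b$. The set $\{k,u^{(l-1)}\}$ determines $u^{(l)}$, so by the rule $u^{(l-1)}$ alone does. Their $h$-values are equal, so all the $u^{(l)}$ determine one another.

Next, $\{b,\sigma\}$ determines $k$. Hence $h(b\mid\sigma)\ge h(k\mid\sigma)=r_u\ge h(b)$, and $b$ is independent of $\sigma$. The set $\{b\}\cup J_l$ determines $k$ and then $u^{(l)}$. By the rule, $J_l$ determines $u$.

Now let $h'=h(\,\cdot\mid\pi)$ on $\mathcal U$. It is almost entropic and satisfies the bounds and dependencies. The test of $t$ gives $h'(\mathcal U)=2N-N=N$. Finally,
$$r_{g_i}\ge h(f_i\mid\pi)\ge h(g_i,\xi_i\mid\pi)=h'(g_i)+x_i.\qquad∎$$

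### B. From Polymatroids to Operators

A **valued lattice** is a lattice with least element $0$ and a strictly increasing real function $\mu$ such that $\mu(0)=0$ and
$$\mu(y\vee z)+\mu(y\wedge z)=\mu(y)+\mu(z).$$

**Lemma 4.** *If $\Sigma_Q$ has an almost entropic solution at $x$, then $\Sigma^\circ$ has a solution at $x$ of the form $h(J)=\mu(\bigvee J)$, with its elements in a valued lattice.*

*Proof.* See Appendix B.

**Lemma 5.** *Such a solution yields a valued lattice with greatest element $V$ and $\mu(V)=2^c$ in which all conditions of Section V-B.2 hold, with sums read as joins. Each operator $G$ is a map that preserves joins and $0$, and satisfies*
$$\mu(Gz)-\mu(Gy)\le\mu(z)-\mu(y)\qquad\text{for }y\le z.\tag{8}$$

*Proof.* See Appendix C.

Property (8) passes to compositions. With $y=0$, it gives $\mu(Gz)\le\mu(z)$.

### C. The Dimension Count

We prove Theorem 2(b), working in the lattice of Lemma 5. Write $D_i^v=T_1^{v_1}\cdots T_c^{v_c}D_i$. Conditions (3) and (4) give
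$$D_i^v\le F_j^0D_i^{v+e_j}\vee F_j^1D_i^{v+e_j},\tag{9}$$
$$P_jD_i^v=\begin{cases}D_i^v,&v_j=0,\\0,&v_j>0,\end{cases}\qquad
\Theta D_i^v=\begin{cases}0,&v_2=0,\\D_i^{v+e_1-e_2},&v_2>0.\end{cases}\tag{10}$$
By (5) and induction along a computation, $D_i^v\le S_q$ whenever machine $i$ can reach $(q,v)$. In particular,
$$D_i^v\le S_{\mathrm{out}_i}\qquad\text{for }v\in\Lambda_i.\tag{11}$$

We claim that, for every finite $\Lambda\subset\mathbb N^c$ and all labels $i(v)\in\{0,\dots,d\}$,
$$\mu\Big(\bigvee_{v\in\Lambda}D^v_{i(v)}\Big)\ge\sum_{v\in\Lambda}x_{i(v)}2^{-|v|}.\tag{12}$$
We use induction on $\sum_{v\in\Lambda}|v|$. If $\Lambda\subseteq\{0\}$, the claim follows from $\mu(D_i)\ge2^c-\mu(C_i)\ge x_i$.

Otherwise choose $j$ such that $\Lambda_+=\{v\in\Lambda:v_j>0\}$ is nonempty. Let $y_0$, $y_+$ and $y_-$ be the joins over $\Lambda\setminus\Lambda_+$, $\Lambda_+$ and $\Lambda_+-e_j$, with the labels carried along. By (9), $\mu(y_-)\le2\mu(y_+)$. By (10), $P_jy_+=0$ and $P_j(y_0\vee y_+)=y_0$. So (8) gives
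$$\mu(y_0\vee y_+)\ge\mu(y_0)+\mu(y_+)\ge\mu(y_0)+\tfrac12\mu(y_-).$$
The induction hypothesis applies to $y_0$ and $y_-$, which proves (12).

Fix $k\ge0$. By (10) and (11), the elements $D_0^v$ with $v\in\Lambda_0$ and $v_2<k$ lie below $S$ and are killed by $\Theta^k$. Their weights $2^{-|v|}$ add up to $4(1-2^{-k})$. Apply (8) and (12) to their finite joins, and use $\mu(S)\le4$. This gives
$$\mu(\Theta^kS)\le4\cdot2^{-k}.\tag{13}$$

For $i\ge1$ and $v\in\Lambda_i$ with $v_2\ge k$, we have
$$D_i^{v+k(e_1-e_2)}=\Theta^kD_i^v\le\Theta^k\Psi S=\Psi\Theta^kS.$$
The shifted indices are distinct and keep their weights. Apply (12) to finite sets of them and take the supremum. By (2), (8) and (13),
$$\sum_{v_1\ge0,\ v_2\ge k}2^{-v_1-v_2}\,a^{(v_1+v_2)}\cdot x\le4\cdot2^{-k}.$$
Equivalently,
$$\sum_{m\ge0}\frac{m+1}{2^{m+2}}\;a^{(k+m)}\cdot x\le1.$$
The coefficients add up to one, and all terms are nonnegative. For $a\in\mathcal A$, let $k$ be the start of longer and longer runs of $a$. In the limit, $a\cdot x\le1$. Hence $x\in Q$. ∎

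### D. Proof of Theorem 1

Apply Theorem 2 to the corner $Q^*$ of Lemma 2, and build the traffic of Section IV-C. Let $K_d$ be its number of users, and let $\eta_d=1/n$. By Theorem 2 and Lemmas 1 and 3, the tuple $R(x,y)/n$ is achievable in either model exactly when $(x,y)\in Q^*$.

Given an effective corner $Q\subseteq[0,\eta_d]^d$, choose a rational $y$ that selects $nQ$. The resulting slice is $Q$.

With unit gains, the relay message has rate zero. The case of other equal gains follows from this one by the scaling in Section II. ∎

## VII. Numerical Examples

The following two examples prove Corollary 1.

### A. Example 1: Curved Boundaries

The sets
$$\{x\ge0:\ x_1^2+x_2^2\le1\}\qquad\text{and}\qquad\{x\ge0:\ e^{x_1}+x_2\le2\}$$
are effective corners. After scaling by $\eta_2$, both are slices of $\mathcal C$ and $\mathcal D$ for $K\ge K_2$.

The first shows that these regions are not polytopes. The second shows that they are not semialgebraic, since a slice of a semialgebraic set is semialgebraic. By the Tarski–Seidenberg theorem, allowing finitely many auxiliary real variables does not help. In particular, no finite linear program over rate splits and time-sharing fractions describes them.

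### B. Example 2: A Noncomputable Rate

Let $\mathcal H\subset\{1,2,\dots\}$ be the halting set, and let $\alpha=1-\sum_{j\in\mathcal H}4^{-j}$. Enumerating $\mathcal H$ gives rationals $\alpha_m\ge2/3$ decreasing to $\alpha$. So $[0,\alpha]$ is an effective corner, with $\mathcal A=\{1/\alpha_m\}$.

For $K\ge K_1$, there is therefore fixed rational background traffic under which the largest rate of one further message is exactly $\eta_1\alpha$. A membership test for rational tuples would compute $\alpha$ by bisection, and hence decide $\mathcal H$. With equal gains, clearing denominators turns each rational query into an integer tuple and an integer gain. ∎

## VIII. Towards Smaller Networks

The number $K_d$ depends on the size of a counter machine that enumerates $Q^*$, and we have not computed it. The smallest $K$ for which the region is not a polytope remains to be found.

Our slices lie on the boundary of the region. The messages other than those of the sources form an acyclic set of total rate $n$, so the background traffic meets a single-sided genie bound with equality. The results therefore do not rule out algorithms that approximate the whole region in Hausdorff distance.

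We also do not claim that every rational slice is effective, and we do not decide whether serving the relay messages first is always optimal.

## IX. Conclusions

With enough users and any positive gains, the capacity region of the deterministic relay network with relay messages has every small effective corner of a given dimension as a rational slice. So does the DoF region of the Gaussian Y-channel. On these slices, linear non-adaptive codes are optimal in the deterministic model, and the two models agree. Even so, for large $K$ neither region has a description by finitely many polynomial inequalities, or an algorithm for exact membership.

## Appendix A: Proof of Lemma 2

Let $\mathcal A_1,\mathcal A_2,\dots$ be an effective listing of all computably enumerable sets of nonnegative rational $d$-vectors. Put
$$y^j=(1/j,\ 1-1/j^2),\qquad \phi_j(y)=2y_1/j+y_2.$$
For $k\ne j$,
$$\phi_j(y^j)-\phi_j(y^k)=\Big(\frac1j-\frac1k\Big)^2\ge\frac1{j^2(j+1)^2}.$$

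Let $Q^*$ consist of the $(x,y)\in[0,1]^{d+2}$ that satisfy, for all $j$ and all $a\in\mathcal A_j$,
$$a\cdot x+\gamma\,\phi_j(y)\le1+\gamma\,\phi_j(y^j),\qquad \gamma=\|a\|_1\,j^2(j+1)^2.$$
After division by the right side, all coefficients lie in $[0,2]$. So $Q^*$ is an effective corner.

At $y=y^k$, the inequalities with $j\ne k$ hold for every $x\in[0,1]^d$. Those with $j=k$ say that $a\cdot x\le1$ for all $a\in\mathcal A_k$. ∎

## Appendix B: Proof of Lemma 4

We use the following form of the Ahlswede–Körner lemma [14, Lemma 5].

*For subsets $\alpha,\beta,z$ of a finite almost entropic polymatroid, there is an almost entropic extension by an element $w$ with*
$$h(w)\le I(\alpha\beta;z),\qquad I(\alpha;w)\ge I(\alpha;z),\qquad I(\beta;w)\ge I(\beta;z).$$

For random variables, $w$ is the index of a codeword jointly typical with many independent copies of $(\alpha,\beta)$, in a covering codebook for $z$. Normalizing and taking limits gives the statement above.

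Let $h$ be an almost entropic solution of $\Sigma_Q$. By (7), any two of $\top^1,\top^2,\top^3$ determine everything. The total is $2N^\circ$, so they are pairwise independent, each of value $N^\circ$.

In any extension of $h$, call a triple $u=(u^1,u^2,u^3)$ a *subline* if $\top^i$ determines $u^i$ and any two components determine the third. The elements of $\Sigma^\circ$ give sublines. The componentwise union $u\vee v$ of two sublines is again a subline. For any subline,
$$h(u^1)=h(u^1\mid\top^3)=h(u^1,u^2\mid\top^3)=h(u^2).$$
By symmetry, all three components have the same value, which we call $\mu(u)$.

Let $u,v$ be sublines, and put $\delta=\mu(u)+\mu(v)-\mu(u\vee v)$. Take $z=\{u^1,v^2\}$, so that $h(z)=\mu(u)+\mu(v)$. Given $u^3$, we may replace $u^1$ by $u^2$. Given $v^3$, we may replace $v^2$ by $v^1$. Pairwise independence of the three copies then gives
$$h(z\mid u^3)=h(z\mid v^3)=h(z\mid u^3,v^3)=\mu(u\vee v).$$
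So $I(u^3;z)=I(v^3;z)=I(u^3v^3;z)=\delta$. The Ahlswede–Körner lemma supplies an element $w^3$ of value $\delta$ that is determined by $u^3$ and also by $v^3$. Adjoin $w^1$ and $w^2$ in the same way.

Both $\{u^2,u^3\}$ and $\{v^2,v^3\}$ determine all three $w^i$. Hence
$$h(w^1,w^2,w^3)\le I(u^2u^3;v^2v^3)=2\delta=h(w^2,w^3).$$
By symmetry, $w$ is a subline.

Write $y\le u$ when $u^1$ determines $y^1$. If $y\le u$ and $y\le v$, then $h(y^1,w^1)\le I(u^1;v^1)=\delta$, so $y\le w$. Thus $w$ is a greatest lower bound of $u$ and $v$, and it remains one in every further extension.

Start with the given sublines and the zero subline. Adjoin joins and meets of all pairs, and repeat countably many times. Each stage is a finite almost entropic extension. After identifying sublines that determine each other, the union is a valued lattice. On the original sublines, $\mu(\bigvee J)$ agrees with $h$ on the first copy, which solves $\Sigma^\circ$ at $x$. ∎

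## Appendix C: Proof of Lemma 5

A valued lattice is modular. Indeed, for $y\le z$, the comparable elements $y\vee(w\wedge z)$ and $(y\vee w)\wedge z$ have the same value.

All elements of $\Sigma^\circ$ lie below $V[1]\vee V[2]\vee V[3]$. The total and the bounds force the $V[i]$ to be independent, each of value $2^c$. For an operator symbol $G$, we have $G[ij]\vee V[j]=V[i]\vee V[j]$ and $\mu(G[ij])\le2^c$. Therefore $\mu(G[ij])=2^c$ and $G[ij]\wedge V[j]=0$.

For $y\le V[i]$, define
$$G_{ij}(y)=(y\vee G[ij])\wedge V[j].$$
By modularity, this is the unique $z\le V[j]$ with $z\vee G[ij]=y\vee G[ij]$. So $G_{ij}$ preserves joins and $0$. Also
$$\mu(G_{ij}(y))=\mu(y\vee G[ij])-2^c,$$
and submodularity gives (8). For $\mathrm{id}$, the roles of $i$ and $j$ are symmetric. Thus $\mathrm{id}_{ij}$ is a lattice isomorphism that preserves $\mu$.

Consider a product $G'G=G''$, and put $H=G[12]\vee G'[23]$. Then $\mu(H)\le2\cdot2^c$ and $\mu(H\vee V[3])=3\cdot2^c$, so $H\wedge V[3]=0$. Let $y\le V[1]$. Since $G''[13]\le H$, both $G'_{23}(G_{12}(y))$ and $G''_{13}(y)$ have join $y\vee H$ with $H$. By modularity, both equal $(y\vee H)\wedge V[3]$. Hence
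$$G'_{23}\,G_{12}=G''_{13}.\tag{14}$$

Now work in the interval $[0,V[1]]$. Interpret $X$ as $X[1]$ and $G$ as $\mathrm{id}_{12}^{-1}G_{12}$. Applying (14) to $\mathrm{id}\,G=G\,\mathrm{id}=G$ gives
$$G_{12}=\mathrm{id}_{12}G,\qquad G_{13}=\mathrm{id}_{13}G,\qquad G_{23}=\mathrm{id}_{13}\,G\,\mathrm{id}_{12}^{-1}.$$
Substituting these into (14) shows that every required product holds.

For an image $Y=GX$, the two dependencies say that $Y[2]=G_{12}(X[1])$. The image $Y=\mathrm{id}\,Y$ gives $Y[2]=\mathrm{id}_{12}(Y[1])$. Hence $Y[1]=GX[1]$. The inclusions and dimension bounds were imposed directly on the elements $X[1]$. ∎

## References

[1] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[2] A. S. Avestimehr, M. A. Khajehnejad, A. Sezgin, and B. Hassibi, "Capacity region of the deterministic multi-pair bi-directional relay network," in *Proc. IEEE ITW*, 2009.

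[3] A. Chaaban and A. Sezgin, "The capacity region of the linear shift deterministic Y-channel," arXiv:1106.3402.

[4] A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, "Using network coding to achieve the capacity of deterministic relay networks with relay messages," arXiv:1404.4761.

[5] A. Chaaban and A. Sezgin, "Cyclic communication and the inseparability of MIMO multi-way relay channels," arXiv:1510.03380.

[6] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, 2008.

[7] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[9] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[10] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

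[11] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[12] J.-R. Chazottes, J.-M. Gambaudo, M. Hochman, and E. Ugalde, "On the finite-dimensional marginals of shift-invariant measures," *Ergodic Theory Dynam. Systems*, 2012.

[13] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, 2006.

[14] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, 2002.

[15] C. Padró, "Tensor product of polymatroids and common information," preprint, 2025.

[16] J. von Neumann, *Continuous Geometry*. Princeton Univ. Press, 1960.

[17] Ł. Grabowski, "On Turing dynamical systems and the Atiyah problem," *Invent. Math.*, 2014.

[18] R. W. Yeung, *Information Theory and Network Coding*. Springer, 2008.

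[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
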